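\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}

\title{A Short Proof of the Law of Large Numbers\\ and Its Convergence Rates for Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Vishakha's Marcinkiewicz--Zygmund type law of large numbers for projections in a uniformly random direction. The variables may be arbitrarily dependent, and are mean dominated by a variable with a finite absolute moment of order $p$, $0<p<2$. The proof rests on one tail bound for the Euclidean norm. Integrating this bound gives the law of large numbers. Summing it gives the convergence rates, and removes a logarithmic moment condition imposed earlier.
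\end{abstract}

\section{Introduction}

Given real random variables $X_1,X_2,\dots$, consider the sums
$$S_n(\tilde\theta_n)=\theta_{n,1}X_1+\cdots+\theta_{n,n}X_n,$$
in which the direction $\tilde\theta_n=(\theta_{n,1},\dots,\theta_{n,n})$ is drawn uniformly from the unit sphere $\mathbb S^{n-1}\subset\mathbb R^n$, independently of the $X_k$. For $n=1$ the direction is a random sign.

Random projections are a basic tool of dimension reduction, through the lemma of Johnson and Lindenstrauss \cite{JL}. Their distributions have been studied by Sudakov \cite{Su}, Diaconis and Freedman \cite{DF}, Klartag and Sodin \cite{KS}, and Bobkov, Chistyakov and G\"otze \cite{BCG1,BCG2}, mainly for square integrable variables. Vishakha \cite{V} treated moments of order $0<p<2$. Under mean domination, the main theorem of \cite{V} states that $n^{1/2-1/p}S_n(\tilde\theta_n)\to0$ in $L^p$. For $1\le p<2$ it is accompanied by rates of Baum--Katz type \cite{BK}.

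The proof in \cite{V}, which is the only earlier proof we know, replaces the spherical weights by Gaussian ones and controls the resulting Gamma ratios by Wendel's estimates \cite{W}. For each theorem it then splits the Gaussian sum into a bounded part and a remainder, which require different moment inequalities. The series in the rate theorems are handled by a lemma of Zhang \cite{Z}.

None of these steps is needed here. For fixed values of the $X_k$, the whole projection has second moment $n^{-1}(X_1^2+\cdots+X_n^2)$, however heavy the tails of the $X_k$ may be. We bound the tail of $(X_1^2+\cdots+X_n^2)^{p/2}$ by $n$ times a fixed nonincreasing integrable function. The law of large numbers follows because the tail of a convergent integral tends to zero. The rates follow because a lower Riemann sum is at most the integral.

The ingredients are classical. The reduction to the Euclidean norm by rotational invariance is standard, see \cite[Section 2]{BCG2}, and \cite{V} uses the corresponding second moment bound for the bounded part of the Gaussian sum. What remains after the reduction is a law of large numbers of order $p/2<1$ for the squares $X_k^2$. It is well known that laws of order below one need no independence. See \cite{BC,T} for mean convergence, and Balka and T\'om\'acs \cite[Theorems 1.9 and 1.15(i)]{BT} for rates, the first of these being due to Kuczmaszewska. Our tail bound is a form of the familiar truncated Markov inequality. The contribution of this note is to derive all the results of \cite{V} from that one bound. None of the cited results is used in the proofs.

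Section \ref{S2} fixes the notation and records two elementary facts, which are checked in the Appendix. The results are stated in Section \ref{S3} and proved in Section \ref{S4}.

\section{Notations and Facts}\label{S2}

The $X_k$ live on a probability space $(\Omega,\mathcal K,P_X)$, with expectation $E_X$. The symbol $E_{\tilde\theta_n}$ denotes the average over the direction with the $X_k$ held fixed, and $I(A)$ is the indicator of an event $A$.

For an exponent $0<p<2$ and a real random variable $Y$, put
$$T_n=\Big(\sum_{k=1}^nX_k^2\Big)^{p/2},\qquad h(t)=E\min\big(1,\,Y^2t^{-2/p}\big),\quad t>0.$$
Then $T_n$ is nondecreasing in $n$, and $h$ is nonincreasing in $t$. By Jensen's inequality and rotational invariance (Fact \ref{F1}), at every point of $\Omega$,
\begin{equation}\label{norm}
n^{q/2}\,E_{\tilde\theta_n}|S_n(\tilde\theta_n)|^q\le\big(n\,E_{\tilde\theta_n}|S_n(\tilde\theta_n)|^2\big)^{q/2}=T_n^{q/p},\qquad 0<q\le2.
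\end{equation}
By Tonelli's theorem and a direct integration (Fact \ref{F2}),
\begin{equation}\label{int}
\int_0^\infty h(t)\,dt=\frac{2}{2-p}\,E|Y|^p.
\end{equation}

\section{Main Results}\label{S3}

From now on we assume, as in \cite{V}, that $(X_k)$ is mean dominated by $Y$. This is the weak mean domination of Gut \cite{G}: there is a constant $M>0$ such that
\begin{equation}
\frac1n\sum_{k=1}^nP_X(|X_k|>x)\le M\,P(|Y|>x),\qquad x>0,\ n\ge1.\tag{MD}
\end{equation}
Nothing is assumed about the joint distribution of the $X_k$.

We begin with the law of large numbers, which is \cite[Theorem 3.1]{V}.

\begin{theorem}\label{T1}
Suppose that $0<p<2$, that \textup{(MD)} holds, and that $E|Y|^p<\infty$. Then, as $n\to\infty$,
$$n^{p/2-1}\,E_{\tilde\theta_n}|S_n(\tilde\theta_n)|^p\to0\quad\text{in }L^1(\Omega)\text{ and in }P_X\text{-probability}.$$
\end{theorem}

Both rate theorems of \cite{V} are cases of the next inequality.

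\begin{theorem}\label{T2}
Suppose that $0<r\le p<2$, that \textup{(MD)} holds, and that $E|Y|^p<\infty$. Then, for all $0<q\le2$ and $\varepsilon>0$,
$$\sum_{n=1}^\infty n^{p/r-2}\,P_X\Big(\max_{1\le k\le n}k^{q/2}\,E_{\tilde\theta_k}|S_k(\tilde\theta_k)|^q>\varepsilon n^{q/r}\Big)\le\frac{2M\,E|Y|^p}{(2-p)\,\varepsilon^{p/q}}.$$
\end{theorem}

The case $r=p$ yields a strong law.

\begin{corollary}\label{C1}
With the hypotheses of Theorem \ref{T1}, for every $0<q\le2$,
$$n^{q/2-q/p}\,E_{\tilde\theta_n}|S_n(\tilde\theta_n)|^q\to0\quad P_X\text{-a.s.}\quad\text{as }n\to\infty.$$
\end{corollary}

\begin{remark}
Theorems 3.2 and 3.3 of \cite{V}, stated there for $1\le r\le p<2$, follow from Theorem \ref{T2} with $q=1$ and $q=r$. Corollaries 3.1 and 3.2 of \cite{V} follow from Corollary \ref{C1} with $q=1$ and $q=p$. Thus the condition $E|Y|^p\log^+|Y|<\infty$, imposed there in Theorem 3.3 for $r=p$ and in Corollary 3.2, can be dropped.
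\end{remark}

\begin{remark}
The sphere enters only through Fact \ref{F1}. The results therefore hold for any weights that are independent of $(X_k)$ and satisfy $E\,\theta_{n,j}\theta_{n,k}=\delta_{jk}/n$.
\end{remark}

\section{Proofs}\label{S4}

\begin{lemma}\label{L}
Under \textup{(MD)}, we have $P_X(T_n>t)\le Mn\,h(t)$ for all $n\ge1$ and $t>0$.
\end{lemma}

\begin{proof}
If $T_n>t$, the numbers $X_k^2t^{-2/p}$, $1\le k\le n$, have sum greater than $1$. Capping each of them at $1$ leaves the sum at least $1$, since either no term changes or some term becomes $1$. Hence
$$P_X(T_n>t)\le\sum_{k=1}^nE_X\min\big(1,X_k^2t^{-2/p}\big)\le Mn\,h(t).$$
The second inequality follows by integrating (MD), because $E\min(1,W^2t^{-2/p})=\int_0^1P(|W|>t^{1/p}\sqrt u)\,du$ for every real random variable $W$.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T1}}]
Apply (\ref{norm}) with $q=p$. Bound $P_X(T_n>t)$ by $1$ for $t\le\sqrt n$, and by Lemma \ref{L} for $t>\sqrt n$. This gives
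$$E_X\Big[n^{p/2-1}E_{\tilde\theta_n}|S_n(\tilde\theta_n)|^p\Big]\le\frac{E_XT_n}{n}=\frac1n\int_0^\infty P_X(T_n>t)\,dt\le\frac1{\sqrt n}+M\int_{\sqrt n}^\infty h(t)\,dt.$$
The right side tends to $0$, since $h$ is integrable by (\ref{int}). This proves convergence in $L^1(\Omega)$, and hence in probability.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T2}}]
Let $A_n$ be the event in the $n$th term of the series, and set $t_n=\varepsilon^{p/q}n^{p/r}$ for $n\ge0$. By (\ref{norm}) and the monotonicity of $T_n$, we have $A_n\subset\{T_n>t_n\}$. Since $p/r\ge1$, we also have $t_{n-1}\le(1-1/n)\,t_n$, that is, $t_n/n\le t_n-t_{n-1}$. Lemma \ref{L} and the monotonicity of $h$ now give
$$n^{p/r-2}P_X(A_n)\le M\varepsilon^{-p/q}\,\frac{t_n}{n}\,h(t_n)\le M\varepsilon^{-p/q}\int_{t_{n-1}}^{t_n}h(t)\,dt.$$
Sum over $n\ge1$ and use (\ref{int}).
\end{proof}

\begin{proof}[Proof of \textup{Corollary \ref{C1}}]
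We use the usual blocking argument. Fix $\varepsilon>0$ and take the events $A_n$ above with $r=p$. By Theorem \ref{T2}, the series $\sum_nn^{-1}I(A_n)$ has finite expectation, so it converges almost surely. Whenever
$$m^{q/2}\,E_{\tilde\theta_m}|S_m(\tilde\theta_m)|^q>\varepsilon(2m)^{q/p},$$
all the events $A_{m+1},\dots,A_{2m}$ occur, and the corresponding terms of the series add up to at least $1/2$. In a convergent series this is possible for only finitely many $m$. Therefore
$$\limsup_{m\to\infty}\,m^{q/2-q/p}\,E_{\tilde\theta_m}|S_m(\tilde\theta_m)|^q\le2^{q/p}\varepsilon\quad P_X\text{-a.s.}$$
Let $\varepsilon\to0$ along a sequence.
\end{proof}

\begin{remark}
The proof of Theorem \ref{T2} includes the endpoint $p=r=q=1$ under $E|Y|<\infty$ alone. This case is stated in \cite[Theorem 3.2]{V}, but estimate (4.10) of that paper does not suffice for it. When every $X_k$ is distributed as $Y$, the last series in that estimate equals $\sum_nn^{-1}E[|Y|\,I(|Y|>n)]$, which diverges if $E|Y|\log^+|Y|=\infty$.
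\end{remark}

\section{Appendix}

\begin{fact}\label{F1}
For every $x\in\mathbb R^n$, we have $n\,E_{\tilde\theta_n}\langle\tilde\theta_n,x\rangle^2=x_1^2+\cdots+x_n^2$.
\end{fact}

\begin{proof}
The law of $\tilde\theta_n$ is invariant under orthogonal maps, so $E_{\tilde\theta_n}\langle\tilde\theta_n,u\rangle^2$ has the same value for all unit vectors $u$. Summing over the $n$ coordinate vectors gives $E_{\tilde\theta_n}\|\tilde\theta_n\|^2=1$, so this value is $1/n$. The general case follows by scaling.
\end{proof}

\begin{fact}\label{F2}
For $0<p<2$ and $y\in\mathbb R$, we have $\int_0^\infty\min(1,y^2t^{-2/p})\,dt=\frac{2}{2-p}|y|^p$.
\end{fact}

\begin{proof}
Both sides vanish for $y=0$. Otherwise the integral is $|y|^p+y^2\int_{|y|^p}^\infty t^{-2/p}\,dt=|y|^p+\frac{p}{2-p}|y|^p$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BT}
R.~Balka and T.~T\'om\'acs, \emph{Baum--Katz type theorems with exact threshold}, arXiv:1606.02794 (2016).

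\bibitem{BK}
L.~E. Baum and M.~Katz, \emph{Convergence rates in the law of large numbers}, Trans. Amer. Math. Soc. \textbf{120} (1965), 108--123.

\bibitem{BCG1}
S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, \emph{Berry--Esseen bounds for typical weighted sums}, Electron. J. Probab. \textbf{23} (2018), Paper No. 92.

\bibitem{BCG2}
S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, \emph{Asymptotic expansions and two-sided bounds in randomized central limit theorems}, arXiv:2308.02693 (2023).

\bibitem{BC}
A.~Bose and T.~K. Chandra, \emph{Ces\`aro uniform integrability and $L_p$-convergence}, Sankhy\=a Ser. A \textbf{55} (1993), 12--28.

\bibitem{DF}
P.~Diaconis and D.~Freedman, \emph{Asymptotics of graphical projection pursuit}, Ann. Statist. \textbf{12} (1984), no.~3, 793--815.

\bibitem{G}
A.~Gut, \emph{Complete convergence for arrays}, Period. Math. Hungar. \textbf{25} (1992), 51--75.

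\bibitem{JL}
W.~B. Johnson and J.~Lindenstrauss, \emph{Extensions of Lipschitz mappings into a Hilbert space}, Contemp. Math., vol.~26, Amer. Math. Soc., Providence, RI, 1984, pp.~189--206.

\bibitem{KS}
B.~Klartag and S.~Sodin, \emph{Variations on the Berry--Esseen theorem}, Teor. Veroyatn. Primen. \textbf{56} (2011), no.~3, 514--533.

\bibitem{Su}
V.~N. Sudakov, \emph{Typical distributions of linear functionals in finite-dimensional spaces of higher dimension}, Sov. Math. Dokl. \textbf{19} (1978), 1578--1582.

\bibitem{T}
L.~V. Thanh, \emph{On the $L^p$-convergence for multidimensional arrays of random variables}, Int. J. Math. Math. Sci. \textbf{2005} (2005), no.~8, 1317--1320.

\bibitem{V}
Vishakha, \emph{On the law of large numbers and convergence rates for the random projections}, arXiv:2501.16589 (2025).

\bibitem{W}
J.~G. Wendel, \emph{Note on the gamma function}, Amer. Math. Monthly \textbf{55} (1948), 563--564.

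\bibitem{Z}
N.~Zhang, \emph{On the law of large numbers for discrete Fourier transform}, Statist. Probab. Lett. \textbf{120} (2017), 101--107.

\end{thebibliography}

\end{document}
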